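# THE DIMENSION OF VERTICAL CURVES IN HEISENBERG GROUPS AND OF SOLUTION PATHS OF COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Hausdorff dimensions of the nondegenerate connected sets that satisfy a vertical cone condition of angle $\theta$ in some Heisenberg group $\mathbb H^n$ are shown to fill exactly the open interval $(\pi/(\pi-\theta),\,\pi/\theta)$. The solutions of a strongly monotone Lipschitz variational inequality over increasing convex sets lift to a set satisfying this cone condition. We deduce the exact range of dimensions of continuous solution paths, taken over all Euclidean spaces. For a smooth strongly monotone operator on $R^n$, all continuous solution paths avoiding its zero have finite quadratic variation if and only if, away from that zero, it is locally a positive multiple of a gradient.

**1. Introduction and statement of the main results.** Let $H$ be a real Hilbert space and let $0<m<L$. A mapping $T:H\to H$ is of *class* $(m,L)$ if
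$$\langle x-y,Tx-Ty\rangle\ge m\|x-y\|^2,\qquad \|Tx-Ty\|\le L\|x-y\|$$
for all $x,y$. If $K$ is nonempty, closed and convex, the variational inequality
$$x\in K:\quad \langle y-x,Tx\rangle\ge0\quad\text{for all }y\in K\tag{1}$$
then has exactly one solution. When $K$ is a cone, (1) is the complementarity problem. A *solution path* is a map $t\mapsto x_t$, $0\le t\le1$, where $x_t$ solves (1) on $K_t$ and $K_s\subset K_t$ for $s<t$.

Bazaraa, Goode and Nashed [4] solved the complementarity problem by following one such path and keeping track of the number $\langle x_t,Tx_t\rangle$. They recommended further study of the dependence of the solution on the set. We shall see that this number is, up to a factor, the central coordinate of a lift of the path to a Heisenberg group.

Let $Z$ be a complex Hilbert space, with inner product conjugate linear in the first variable, and put $\Omega(z,z')=\operatorname{Im}(z,z')$. The *Heisenberg group* $\mathbb H(Z)$ is $Z\times R$ with the product $(z,\tau)(z',\tau')=(z+z',\tau+\tau'-2\Omega(z,z'))$. We write $\mathbb H^n$ when $Z=\mathbb C^n$. For $g=(z,\tau)$ and $g'=(z',\tau')$ let
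$$A(g,g')=\tau'-\tau+2\Omega(z,z'),\qquad d(g,g')=\big(|z'-z|^4+A(g,g')^2\big)^{1/4}.$$
Then $d$ is a metric [5], the Korányi metric, and dimensions in $\mathbb H^n$ refer to it.

Let $0<\theta<\pi/2$, and put
$$\lambda=\tan\theta,\qquad p=\pi/\theta,\qquad p'=\pi/(\pi-\theta).$$
A set is *$\theta$-vertical* if $|A(g,g')|\ge\lambda|z'-z|^2$ for any two of its points. Apart from the normalization of the aperture, these sets are the vertical curves of Antonelli and Young [1], [2]. A sequence $g_0,\dots,g_N$ is a *chain* if $A(g_j,g_k)\ge\lambda|z_k-z_j|^2$ whenever $j\le k$. Its *steps* are the numbers $d_k=d(g_{k-1},g_k)$.

Our main result determines how rough and how smooth a vertical curve can be.

THEOREM 1. *A number $q$ is the Hausdorff dimension of a connected $\theta$-vertical subset of some $\mathbb H^n$, having more than one point, if and only if $p'<q<p$.*

The bounds come from a two-sided inequality, which improves strictly in every finite dimension.

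THEOREM 2. (a) *There is $C=C(\theta)$ such that every chain in every $\mathbb H(Z)$ satisfies*
$$C^{-1}\Big(\sum d_k^{\,p}\Big)^{1/p}\le d(g_0,g_N)\le C\Big(\sum d_k^{\,p'}\Big)^{1/p'}.\tag{2}$$
(b) *For each $n$ there is $\varepsilon=\varepsilon(n,\theta)>0$ such that chains in $\mathbb H^n$ satisfy* (2) *with the exponents $p-\varepsilon$ and $p'+\varepsilon$, and with $C=C(n,\theta)$.*

To apply this to (1), put $\Gamma(x,y)=\langle x-y,Tx+Ty\rangle$. On a solution path, for $s\le t$,
$$\Gamma(x_s,x_t)=\langle x_s-x_t,Tx_s-Tx_t\rangle+2\langle x_s-x_t,Tx_t\rangle\ge m\|x_s-x_t\|^2.\tag{3}$$
In quadratic programming $\Gamma$ is twice the decrease of the objective, and so is additive along the path. Part (a) below replaces this additivity when there is no objective function.

THEOREM 3. *Let $\sin\theta=m/L$.*

(a) *Let $x_t$ be a solution path of an operator of class $(m,L)$, and let $t_0\le\dots\le t_N$. Then* (2) *holds with $\Gamma(x_{t_j},x_{t_k})^{1/2}$ in place of $d(g_j,g_k)$. If $H=R^n$, the improvement in Theorem* 2(b) *holds as well. Neither exponent can be improved by an amount independent of $n$.*

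(b) *A number $q$ is the Euclidean Hausdorff dimension of the image of a nonconstant continuous solution path of an operator of class $(m,L)$ on some $R^n$ if and only if*
$$1\le q<\pi/\arcsin(m/L).$$

*In both parts the examples may be taken with $T$ affine and all $K_t$ cones.*

A path has *finite quadratic variation* if the sums $\sum\|x_{t_k}-x_{t_{k-1}}\|^2$ are bounded over all partitions. This property singles out the variational inequalities that are locally programming problems.

THEOREM 4. *Let $T:R^n\to R^n$ be $C^\infty$ and strongly monotone, and let $U=\{x:Tx\ne0\}$. Every continuous solution path lying in $U$ has finite quadratic variation if and only if, near each point of $U$, $T=\mu\operatorname{grad}f$ with $f$ and $\mu>0$ smooth.*

Vertical curves arise as fibers of maps from $\mathbb H^n$ to $R^{2n}$; see Kozhevnikov [12] and [2]. Antonelli and Young [1] proved that connected vertical curves in $\mathbb H^1$ are locally bi-Hölder images of intervals, and that their dimension can be greater or smaller than 2. We know of no earlier determination of the range.

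For Galerkin solutions on nested subspaces, bounds of order $N^{1-\delta}$, for some $\delta>0$, on sums of $N$ squared increments are due to Feischl [7] in the linear case (see also Gantumur [9]) and to Feischl and Niederkofler [8] in the nonlinear case. A linear ancestor of (2) is the estimate of the Gurariis and of James for bases [10].

We prove (2) by joining the points of a chain with straight segments, which preserves the cone condition, and integrating the slack in that condition against a power of the time difference. The Fourier transform identifies two critical powers. In finite dimension a rank argument forces some slack at every scale, and this excludes the endpoints.

**2. Proofs of the Theorems.** The letters $c,C$ denote positive constants depending only on $\theta$, unless we say otherwise. Left translations preserve $A$ and $z'-z$. The dilation $(z,\tau)\mapsto(rz,r^2\tau)$ preserves chains and multiplies $d$ by $r$. The function $A$ is antisymmetric and affine in each variable, and
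$$A(g,g')+A(g',g'')-A(g,g'')=2\Omega(z'-z,z''-z').\tag{4}$$
For two points of a chain, taken in order, $d^2\sin\theta\le A\le d^2$.

LEMMA 1. *A chain has diameter at most $Cd(g_0,g_N)$.*

PROOF. Put $D=d(g_0,g_N)$. By (4),
$$\lambda|z_k-z_0|^2\le A(g_0,g_k)\le A(g_0,g_k)+A(g_k,g_N)\le D^2+2D|z_k-z_0|.$$
Hence $|z_k-z_0|\le CD$, and then $A(g_0,g_k)\le CD^2$. ∎

Given a chain, divide $[0,1]$ into consecutive cells $I_k=[t_{k-1},t_k]$ of arbitrary lengths $l_k>0$. Let $g(t)=(z(t),\tau(t))$ be affine on each cell, with $g(t_k)=g_k$, and constant for $t\le0$ and for $t\ge1$. Write $A_k=A(g_{k-1},g_k)$ and
$$e(g,g')=A(g,g')-\lambda|z'-z|^2,\qquad e(s,t)=e(g(s),g(t)).$$
If $s<t$ lie in $I_k$ and $r=(t-s)/l_k$, then
$$e(s,t)=rA_k-\lambda r^2|z_k-z_{k-1}|^2\ge(r-r^2)A_k.\tag{5}$$
Let $P$ be the set of all other pairs $s<t$ of real numbers. For such a pair, $g(s)$ and $g(t)$ are convex combinations of points $g_j$ and $g_k$, respectively, with every $j$ at most every $k$. Convexity of $|\cdot|^2$ gives $e(s,t)\ge0$. Thus any points of the path, taken in order, form a chain.

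For $0<b<1$ let $\varphi_b(x)=\sin x$, and for $1<b<2$ let $\varphi_b(x)=x-\sin x$. We shall use the classical formula, familiar from the theory of stable laws,
$$\int_0^\infty\frac{\varphi_b(x)}{x^{1+b}}\,dx=\kappa_b\Big|\tan\frac{\pi b}2\Big|,\qquad\text{where }\ \kappa_b=\int_0^\infty\frac{1-\cos x}{x^{1+b}}\,dx.\tag{6}$$
Put $\alpha=2/p$ and $\beta=2/p'$. Then $0<\alpha<1<\beta<2$, and $|\tan(\pi b/2)|=\lambda$ for both $b=\alpha$ and $b=\beta$.

LEMMA 2. *With $D=d(g_0,g_N)$ and $Q=\sum l_k^{1-\beta}A_k$,*
$$\iint_{0\le s<t\le1}\frac{e(s,t)}{(t-s)^{1+\alpha}}\,ds\,dt\le CD^2,\tag{7}$$
$$D^2+\iint_P\frac{e(s,t)}{(t-s)^{1+\beta}}\,ds\,dt\le CQ.\tag{8}$$

PROOF. Translate so that $g_0=(0,0)$. Then $\tau_k\ge\lambda|z_k|^2$.

For (7), let $\tau^*=2\max\tau_k$, which is at most $CD^2$ by Lemma 1. Appending $g_{N+1}=(0,\tau^*)$ gives a chain. For this part of the proof only, extend the path using the additional cell $[1,2]$. Then $z$ is Lipschitz and supported in $[0,2]$. Put $\Phi(h)=\int_Re(s,s+h)\,ds\ge0$. Plancherel's theorem gives
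$$\Phi(h)-h\tau^*=\frac1\pi\int_R\big[\sin h\xi-\lambda(1-\cos h\xi)\big]\,|\hat z(\xi)|^2d\xi,$$
where $\hat z(\xi)=\int e^{-i\xi t}z(t)\,dt$. By (6) and Fubini's theorem,
$$\int_0^\infty\frac{\Phi(h)-h\tau^*}{h^{1+\alpha}}\,dh=\frac{\lambda\kappa_\alpha}\pi\int_R(\operatorname{sgn}\xi-1)|\xi|^\alpha|\hat z(\xi)|^2d\xi\le0 .$$
For $h\ge2$ we have $\Phi(h)-h\tau^*=-2\lambda\int|z|^2\ge-2\tau^*$. Therefore $\int_0^2\Phi(h)h^{-1-\alpha}dh\le C\tau^*$, which implies (7).

For (8) we use the original path. Let $\sigma$ be the Lipschitz function with $\sigma(0)=0$ whose derivative is $A_k/l_k$ on $I_k$ and zero outside $[0,1]$. By (4),
$$A(g(s),g(t))=\sigma(t)-\sigma(s)-2\iint_{s<u<v<t}\Omega(\dot z(u),\dot z(v))\,du\,dv.$$
Put $W(s,t)=e(s,t)-\sigma(t)+\sigma(s)$. This function is bounded, is $O((t-s)^2)$, and vanishes unless $[s,t]$ meets $[0,1]$.

Let $F$ be the Fourier transform of $\dot z$. Then
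$$\int\Omega(\dot z(u),\dot z(u+v))\,du=\frac1{2\pi}\int\sin(v\xi)\,|F(\xi)|^2d\xi,\qquad \int_0^h(h-v)\sin v\xi\,dv=\frac{\varphi_\beta(h\xi)}{\xi^2}.$$
Consequently
$$\int_RW(s,s+h)\,ds=-\frac1\pi\int_R\big[\varphi_\beta(h\xi)+\lambda(1-\cos h\xi)\big]\frac{|F(\xi)|^2}{\xi^2}\,d\xi,$$
and (6) gives
$$\iint_{s<t}\frac{W(s,t)}{(t-s)^{1+\beta}}\,ds\,dt=-\frac{2\lambda\kappa_\beta}\pi\int_0^\infty\xi^{\beta-2}|F(\xi)|^2d\xi.\tag{9}$$
These integrals converge absolutely because $1<\beta<2$.

On pairs in $I_k$, (5) gives $W\ge-r^2A_k$. So the pairs outside $P$ contribute at least $-CQ$ to the left side of (9). If $u\in I_k$, then a pair in $P$ with $s<u<t$ has $s<t_{k-1}$ or $t>t_k$. Hence
$$\iint_P\frac{\sigma(t)-\sigma(s)}{(t-s)^{1+\beta}}\le C\sum_k\frac{A_k}{l_k}\int_{I_k}\big[(u-t_{k-1})^{1-\beta}+(t_k-u)^{1-\beta}\big]du\le CQ.$$
It now follows from (9) that
$$\iint_P\frac{e(s,t)}{(t-s)^{1+\beta}}+\int_0^1|F(\xi)|^2d\xi\le CQ.$$

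It remains to bound $D$. The pairs with $s<0$ and $t>1$ show that $e(0,1)\le CQ$. Integration by parts and Lemma 1 give $|z_N|\le|F(\xi)|+C|\xi|D$. Square this and average over $0<\xi<\delta$, where $\delta\le1$. We obtain
$$D^2\sin\theta\le e(0,1)+\lambda|z_N|^2\le CQ/\delta+C\delta^2D^2.$$
A small fixed $\delta$ gives $D^2\le CQ$. ∎

PROOF OF THEOREM 2(a). Delete repeated points. Let $S=\sum d_k^{\,p}$ and take $l_k=d_k^{\,p}/S$. By (5), the left side of (7) is at least $c\sum l_k^{1-\alpha}A_k\ge cS^\alpha$. This proves the first inequality. For the second, let $S=\sum d_k^{\,p'}$ and take $l_k=d_k^{\,p'}/S$. Then $Q\le S^\beta$, and (8) applies. ∎

In the next two lemmas and in the proof of Theorem 2(b), chains lie in $\mathbb H^n$, constants may depend on $n$, and $M=2n+3$.

LEMMA 3. *If a chain $g_0,\dots,g_M$ has diameter $\Delta$, then*
$$\prod_{k=1}^M d_k^2\le C\Delta^{2M-2}\max_{j<k}e(g_j,g_k).$$

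PROOF. The kernel $e(g,g')$ is the sum of a function of $g$, a function of $g'$, and a real bilinear form in $z,z'$. Its rank is therefore at most $2n+2$, and the matrix $(e(g_j,g_{k-1}))_{j,k=1}^M$ is singular. Its $k$th diagonal entry has absolute value at least $d_k^2\sin\theta$, and all its entries are $O(\Delta^2)$. Every term of the determinant other than the diagonal product contains an entry with $j\le k-1$. Such an entry lies between $0$ and $\max_{j<k}e(g_j,g_k)$. ∎

LEMMA 4. *There is an integer $N=N(n,\theta)\ge2$ such that every chain with $N$ steps satisfies*
$$2N^{1/p}\min d_k\le d(g_0,g_N)\le\tfrac12N^{1/p'}\max d_k.$$

PROOF. Suppose that one of the inequalities fails for a chain with $N$ steps. We shall bound $N$. By Lemma 1 we have $d(g_0,g_N)>0$, and we dilate so that it equals 1. Put $q=p$ if the first inequality fails, and $q=p'$ otherwise. Interpolate with $l_k=1/N$, and write $d(s,t)=d(g(s),g(t))$. When $q=p'$ we have $Q\le4$. In either case, therefore, Lemma 2 gives
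$$\iint_{0\le s<t\le1,\ t-s>1/N}\frac{e(s,t)}{(t-s)^{1+2/q}}\,ds\,dt\le C.\tag{10}$$

Divide $[0,1]$ into equal intervals of length $h$. We claim that there is a constant $\delta>0$ such that, if $\delta h\ge3/N$, at least $c/h$ of these intervals $I$ have the following two properties.

(i) The diameter of $g(I)$ is at most $Ch^{1/q}$.

(ii) $I$ contains intervals $J_0<\dots<J_M$ of length $\delta h$, separated by gaps of length at least $\delta h$, whose images are at mutual distances at least $ch^{1/q}$.

Let $q=p$. Theorem 2(a), applied to the division points, and Lemma 1 show that at least half of the intervals satisfy (i). All steps exceed $N^{-1/p}/2$. Hence Theorem 2(a) also gives $d(s,t)\ge c(t-s)^{1/p}$ for $s,t\in[0,1]$ with $t-s\ge3/N$. To obtain (ii), divide $I$ into $2M+1$ equal parts and take alternate parts.

Let $q=p'$. All steps are less than $2N^{-1/p'}$, so Theorem 2(a) and Lemma 1 give
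$$d(s,t)\le C(|t-s|+1/N)^{1/p'}.\tag{11}$$
Thus (i) always holds. By Theorem 2(a), the sum of $d(u,v)^{p'}$ over the intervals $I=[u,v]$ is at least $c$, while each term is at most $Ch$. So at least $c/h$ intervals have $d(u,v)\ge ch^{1/p'}$.

In such an interval let $s_i$, $0\le i\le M$, be the first point with $d(u,s_i)=(i+1)d(u,v)/(M+2)$. The images of $u,s_0,\dots,s_M,v$ are at mutual distances at least $d(u,v)/(M+2)$. If $\delta$ is a small enough constant, then by (11) a change of at most $\delta h$ in $s_i$ moves its image by at most a third of this amount. Hence the intervals $[s_i-\delta h,s_i+\delta h]$ are disjoint and lie in $I$, and the intervals $J_i=[s_i,s_i+\delta h]$ satisfy (ii). The claim is proved.

By Lemma 3, $\sum_{i<j}e(u_i,u_j)\ge ch^{2/q}$ for every choice of $u_i\in J_i$. Average over these choices and sum over $I$. We find that the pairs with $\delta h\le t-s\le h$ contribute at least
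$$(c/h)\,(\delta h)^2\,h^{2/q}\,h^{-1-2/q}=c\delta^2$$
to (10). Fix an integer $k>1/\delta$ and take $h=k^{-1},k^{-2},\dots$, as long as $\delta h\ge3/N$. The corresponding sets of pairs are disjoint, and their number tends to infinity with $N$. Thus (10) bounds $N$. ∎

PROOF OF THEOREM 2(b). Fix $N$ as in Lemma 4, and define $q<p$ by $N^{1/q}=2N^{1/p}$. By iteration, the endpoints of a chain with $N^j$ steps are at distance at least $N^{j/q}\min d_k$.

Consider any chain whose endpoints are at distance 1, and suppose that $N^j$ of its steps are at least $\delta$. The first point, together with the right ends of those steps, forms a chain. By Lemma 1 this chain has steps at least $c\delta$ and diameter at most $C$. Hence $N^{j/q}\le C/\delta$. It follows that at most $C\delta^{-q}$ steps of the original chain are at least $\delta$. All steps are at most $C$, so summation over dyadic $\delta$ bounds $\sum d_k^{\,r}$ for any fixed $r\in(q,p)$. This improves the first inequality.

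Next choose $r>p'$ with $N^{1/p'-1/r}\le3/2$. Let $S$ be the least constant such that the endpoints of every chain with at most $\nu$ steps are at distance at most $S(\sum d_k^{\,r})^{1/r}$. It is finite by the triangle inequality. Take such a chain with $\sum d_k^{\,r}=1$. For $0\le i\le N$, let $k_i$ be the least index with $\sum_{k\le k_i}d_k^{\,r}\ge i/N$. Treating the last step of each block separately, we get
$$d(g_{k_{i-1}},g_{k_i})\le SN^{-1/r}+1.$$
Lemma 4 now gives $S\le\frac12N^{1/p'}(SN^{-1/r}+1)\le\frac34S+\frac12N$. Thus $S\le2N$ for every $\nu$. ∎

Call a continuous curve $g:[0,1]\to\mathbb H^n$ *$\theta$-increasing* if $e(g(s),g(t))\ge0$ for all $s\le t$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants, which may depend on the curve.

LEMMA 5. (a) *If $p'<q<p$ and $q\ne2$, then some $\mathbb H^n$ contains a $\theta$-increasing curve with*
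$$d(g(s),g(t))\asymp|z(t)-z(s)|\asymp|t-s|^{1/q}.$$
(b) *For every $\theta<\pi/2$, $\mathbb H^1$ contains a $\theta$-increasing curve for which $z$ has infinite quadratic variation.*

PROOF. Let $0<b<2$ with $b\ne1$, and let $\rho>1$ with $\rho^n\ge2$. For all integers $k$ put
$$\xi_k=\rho^k,\qquad \zeta_k(t)=\xi_k^{-b/2}(e^{\pm i\xi_kt}-1),$$
with the plus sign if $b<1$ and the minus sign if $b>1$. Let the $j$th coordinate of $z(t)\in\mathbb C^n$ be the sum of the $\zeta_k(t)$ with $k\equiv j\pmod n$. For $h=t-s>0$ put
$$y_k=(\xi_kh)^{-b/2}\min(1,\xi_kh),\qquad B_{kl}(s,t)=\int_s^t\Omega\big(\zeta_k(u)-\zeta_k(s),\dot\zeta_l(u)\big)\,du.$$
Then $|\zeta_k(u)-\zeta_k(s)|\le2h^{b/2}y_k$ on $[s,t]$, and $y_k$ decays exponentially in $|\log\xi_kh|$.

Suppose that $\xi_k\ge2\xi_l$. Then $|B_{kl}|\le4h^by_ky_l$. Indeed, if $\xi_lh\le1$ this follows from $|\dot\zeta_l|=\xi_l^{1-b/2}$. If $\xi_lh>1$, integrating the two exponentials gives the bound $(\xi_k\xi_l)^{-b/2}\big(2\xi_l/(\xi_k-\xi_l)+2\big)$, which suffices. Integration by parts then gives $|B_{lk}|\le8h^by_ky_l$.

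We may therefore define
$$a(s,t)=2\sum_k\xi_k^{-b}\varphi_b(\xi_kh)-2\sum_{k\ne l,\ k\equiv l\ (\mathrm{mod}\ n)}B_{kl}(s,t).$$
The term $2\xi_k^{-b}\varphi_b(\xi_kh)$ differs from $-2B_{kk}(s,t)$ by a constant multiple of $h$. Also, for $r<s<t$,
$$B_{kl}(r,t)=B_{kl}(r,s)+B_{kl}(s,t)+\Omega\big(\zeta_k(s)-\zeta_k(r),\zeta_l(t)-\zeta_l(s)\big).$$
Hence $a$ satisfies the identity (4). Putting $g(0)=(0,0)$ and $g(t)=(z(t),a(0,t))$, we get $A(g(s),g(t))=a(s,t)$.

Let $\eta=\sup_h\sum_{|k-l|\ge n}y_ky_l$. With absolute constants in the error terms,
$$\begin{aligned}h^{-b}|z(t)-z(s)|^2&=2\sum_k(\xi_kh)^{-b}(1-\cos\xi_kh)+O(\eta),\\ h^{-b}A(g(s),g(t))&=2\sum_k(\xi_kh)^{-b}\varphi_b(\xi_kh)+O(\eta).\end{aligned}\tag{12}$$
The right sides are bounded in $h$, so $g$ is continuous.

For (a) take $b=2/q$. Then $|\tan(\pi b/2)|>\lambda$. Multiplied by $\log\rho$, the two sums in (12) are Riemann sums for the integrals in (6), in the variable $\log x$. In that variable the integrands are continuous and decay exponentially. So the sums converge uniformly in $h$ as $\rho\downarrow1$. For fixed $\rho$, $\eta\to0$ as $n\to\infty$. It suffices to take $\rho$ close to 1 and then $n$ large.

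For (b) take $n=1$, $\rho=2$ and $\frac12\le b<1$. Then $\eta$ and the first line of (12) are bounded by an absolute constant. The second line is at least $\sum_{\xi_kh\le1}(\xi_kh)^{1-b}$ minus an absolute constant, and this tends to infinity uniformly in $h$ as $b\uparrow1$. So $g$ is $\theta$-increasing for some $b<1$.

For this $b$, $z$ differs by a Lipschitz function from $w=\sum_{k\ge0}\zeta_k$. When $h=2^{-k}\pi$, $k\ge0$, Parseval's identity gives
$$\int_0^{2\pi}|w(t+h)-w(t)|^2dt\ge8\pi\,2^{-kb}.$$
Finite quadratic variation on $[0,3\pi]$ would make this integral $O(h)$, which is impossible since $b<1$. As $z(2t)=2^{b/2}z(t)$, the quadratic variation of $z$ is infinite on $[0,1]$ too. ∎

PROOF OF THEOREM 1. Lemma 5(a) realizes every $q\ne2$ in $(p',p)$, and the curve $(0,t)$ realizes $q=2$.

Conversely, let $E\subset\mathbb H^n$ be connected and $\theta$-vertical. Distinct points of $E$ have $A\ne0$. Write $g<g'$ if $A(g,g')>0$. Suppose that $g<g'<g''<g$. The set $\{v\in E:g'<v\text{ and }v<g\}$ is open in $E$, contains $g''$ and omits $g$. It equals $\{v\in E:A(g',v)\ge0,\ A(v,g)\ge0\}$, so it is also closed. This contradicts connectedness. Thus $<$ is a total order (compare [6]), and increasing sequences in $E$ are chains.

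By Theorem 2(b), a $\delta$-separated subset of an order interval $[g,g']$ has $O(\delta^{-(p-\varepsilon)})$ points as $\delta\to0$. Since $E$ is separable, it is a countable union of order intervals. Hence $\dim E\le p-\varepsilon$.

Now fix $g<g'$ in $E$, and cover $E$ by relatively open sets $V_i$. By connectedness there are points $g=v_0,v_1,\dots,v_r=g'$ of $E$ such that each pair $v_{j-1},v_j$ lies in a member of the cover, no member being used twice. Keep $v_0$ and those $v_j$ that exceed all their predecessors. These points form a chain from $g$ to a point at least $g'$.

If $v$ is the point kept just before $v_j$, then $v_{j-1}\le v<v_j$. So $d(v,v_j)\le Cd(v_{j-1},v_j)$ by Lemma 1. Theorem 2(b) and Lemma 1 give
$$d(g,g')^{p'+\varepsilon}\le C(n,\theta)\sum_i(\operatorname{diam}V_i)^{p'+\varepsilon}.$$
Hence $\dim E\ge p'+\varepsilon$. ∎

PROOF OF THEOREM 3. Put $\Lambda=(L^2-m^2)^{1/2}$, so that $\lambda=m/\Lambda$. Expanding the square shows that $G=(T-mI)/\Lambda$ is nonexpansive. With $Z=H+iH$, define
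$$\Psi x=\big(x+iGx,\ -2\Lambda^{-1}\langle x,Tx\rangle\big)\in\mathbb H(Z).$$
Since $\Omega(x+iGx,y+iGy)=\Lambda^{-1}(\langle x,Ty\rangle-\langle y,Tx\rangle)$, we have
$$A(\Psi x,\Psi y)=2\Lambda^{-1}\Gamma(x,y).$$
The squared distance between the first components of $\Psi x$ and $\Psi y$ is at most $2\|x-y\|^2$. By (3), the points $\Psi x_{t_0},\dots,\Psi x_{t_N}$ therefore form a chain. Theorem 2 gives the inequalities in (a).

If $H=R^n$, these inequalities and (3) show that a $\delta$-separated subset of the path has $O(\delta^{-(p-\varepsilon)})$ points. So its dimension is less than $p$. A nonconstant continuous path has dimension at least 1.

We turn to the examples. Let $g(t)=(z(t),\tau(t))$ be a $\theta_1$-increasing curve in $\mathbb H^n$, where $\theta_1>\theta$. Dilate it so that it lies within a small distance $\delta$ of the origin. On the real space $\mathbb C^n\times R^2$ define
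$$T(z,u,v)=\big((m-i\Lambda)z,\ mu-\Lambda,\ mv\big).$$
This operator is affine and of class $(m,L)$. With $r=\Lambda/(2m)$, put
$$x_t=\Big(z(t),\ r+\tau(t),\ \big(r^2-\tau(t)^2-|z(t)|^2\big)^{1/2}\Big).$$
Substitution gives
$$\langle x_t,Tx_t\rangle=0,\qquad\Gamma(x_s,x_t)=\Lambda A(g(s),g(t)).$$

Let $s<t$, and write $A$ and $d$ for their values at $g(s),g(t)$. Then $|\tau(t)-\tau(s)|\le d^2+2\delta d\le4\delta d$, and the last coordinate of $x$ changes by at most $C\delta d$. Thus, for $\delta$ small,
$$\langle x_s-x_t,Tx_s-Tx_t\rangle=m\|x_s-x_t\|^2\le m(\cot\theta_1+C\delta^2)A\le\Lambda A.$$
By the identity in (3), $\langle x_s,Tx_t\rangle=\langle x_s-x_t,Tx_t\rangle\ge0$. So $x_t$ solves the complementarity problem on the closed convex cone $K_t$ generated by $\{x_s:s\le t\}$.

Given $q\in(p',p)$, choose $\theta_1>\theta$ with $\theta_1<\pi/q<\pi-\theta_1$. Use Lemma 5(a) with $\theta_1$, or the curve $(0,t)$ if $q=2$. Then $\Gamma(x_s,x_t)^{1/2}\asymp(t-s)^{1/q}$. Equal partitions show that the first inequality of (2) fails for exponents below $q$, and the second for exponents above $q$. This completes (a).

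If $2<q<p$, the same path has $\|x_s-x_t\|\asymp|t-s|^{1/q}$, so its dimension is $q$. If $1\le q\le2$, take a curve $z$ in some $R^n\subset\mathbb C^n$ with $|z(t)-z(s)|\asymp|t-s|^{1/q}$. Such a curve exists by Assouad's theorem [3], and for $q=1$ it is a segment. Since $\Omega$ vanishes on $R^n$, the curve $(z(t),kt)$ is $\theta_1$-increasing for large $k$. The resulting path again has $\|x_s-x_t\|\asymp|t-s|^{1/q}$. ∎

PROOF OF THEOREM 4. Let $m$ be the constant of strong monotonicity. Suppose that $T$ has the stated local form, and let $x_t$ be a continuous solution path in $U$. Divide $[0,1]$ into finitely many closed intervals, each mapped into a ball on which $T=\mu\operatorname{grad}f$ with $0<\mu\le\mu_0$. For $s<t$ in one of them and $0\le r\le1$,
$$\langle x_s-x_t,T(x_t+r(x_s-x_t))\rangle\ge mr\|x_s-x_t\|^2.$$
Dividing by $\mu$ and integrating, we get $f(x_s)-f(x_t)\ge m\|x_s-x_t\|^2/(2\mu_0)$. These inequalities telescope, so the quadratic variation is finite.

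Suppose that $T$ does not have this form, and let $\omega=\sum T_i\,dx_i$. By Frobenius' theorem, $\omega\wedge d\omega\ne0$ at some point of $U$. So $\omega$ restricts to a contact form near that point on some affine subspace of dimension three. By Darboux's theorem there is a diffeomorphism $\Theta$ from a neighborhood of $0$ in $\mathbb H^1$ onto an open subset of this subspace such that
$$\Theta^*(-2\omega)=d\tau+2\Omega(z,dz).$$
We work in a fixed closed Euclidean ball about $0$ in this neighborhood, of radius at most 1, and write $|g-g'|$ for the Euclidean distance.

Let $x=\Theta g$ and $y=\Theta g'$. The integral of $d\tau+2\Omega(z,dz)$ over the segment $[g,g']$ is $A(g,g')$. By the trapezoidal rule, the integral of $-2\omega$ over $[x,y]$ is $\Gamma(x,y)+O(|g-g'|^3)$. The segment $[x,y]$ and the arc $\Theta[g,g']$ bound a ruled surface of area $O(|g-g'|^3)$. Stokes' theorem therefore gives
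$$\Gamma(x,y)=A(g,g')+O(|g-g'|^3).$$
Write $A=A(g,g')$, and note that $|\tau'-\tau|\le|A|+2|z'-z|$. For a constant $C_1$ depending only on $T$, $\Theta$ and the ball,
$$2\langle x-y,Ty\rangle\ge A-C_1|g-g'|^2\ge A-C_1\big(9|z'-z|^2+2A^2\big).$$

Take the curve of Lemma 5(b) with $\tan\theta\ge18C_1$. Dilate it so that it lies in the ball and $A\le1/(4C_1)$ along it. Then $x_t=\Theta g(t)$ satisfies $\langle x_s-x_t,Tx_t\rangle\ge0$ for $s\le t$. So $x_t$ solves (1) on the closed convex hull of $\{x_s:s\le t\}$. This path is continuous and lies in $U$. Its quadratic variation is infinite, because $z(t)$ is a Lipschitz function of $x_t$. ∎

**3. Remarks.**

REMARK 1. The condition in Theorem 4 always holds in $R^2$. Let $n\ge3$ and $Tx=Bx+b$, with $B$ positive definite. Then $d\omega$ is constant and $\omega$ takes every value, so $\omega\wedge d\omega$ vanishes identically only if $B$ is symmetric. Thus every nonsymmetric positive definite matrix of order at least three, however close to the identity, has a continuous solution path of infinite quadratic variation.

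REMARK 2. Let $f:\mathbb H^n\to\mathbb C^n$ differ from the projection $(z,\tau)\mapsto z$ by a $\delta$-Lipschitz map, where $0<\delta<1$. On a fiber of $f$ we have $|z'-z|\le\delta\,d(g,g')$, so the fiber is $\theta$-vertical with $\cos\theta=\delta^2$. By Theorem 1, the dimension $q$ of each nondegenerate component satisfies
$$\big|1/q-1/2\big|<\pi^{-1}\arcsin(\delta^2),$$
whatever the value of $n$.

REMARK 3. When $\theta>\pi/6$, the upper bound in Theorem 1 does not need connectedness. Suppose that $g<g'<g''<g$. By (4), the sum of the three positive values of $A$ is at most four times the area of the triangle $z,z',z''$. By Weitzenböck's inequality, this is at most $3^{-1/2}$ times the sum of the squared sides. Hence $\lambda\le3^{-1/2}$. For larger $\lambda$, every $\theta$-vertical set is therefore totally ordered.

REMARK 4. Lacunary Fourier series were used by Kozhevnikov [12] to produce irregular vertical curves. Approximating a helix in finitely many dimensions, and reusing coordinates at widely separated scales, are ideas of Kahane [11] and Assouad [3]. Lemma 5 combines these ideas while keeping track of the angle.

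REMARK 5. Theorems 1 and 3(b) give the exact ranges when $n$ is unrestricted. For fixed $n$ we have shown that the dimensions of connected vertical sets stay away from $p'$ and $p$, but we have not found their extreme values, even for $n=1$. Theorem 3 also uses a Hilbert norm and a Lipschitz operator, neither of which is needed for the existence theorem of [4].

REFERENCES

1. G. Antonelli and R. Young, *Vertical curves and vertical fibers in the Heisenberg group*, preprint, 2024.

2. G. Antonelli and R. Young, *Area of Hölder curves and coarea formula on the Heisenberg group*, arXiv:2605.15987.

3. P. Assouad, *Plongements lipschitziens dans $R^n$*, Bull. Soc. Math. France **111** (1983), 429–448.

4. M. S. Bazaraa, J. J. Goode and M. Z. Nashed, *A nonlinear complementarity problem in mathematical programming in Banach space*, Proc. Amer. Math. Soc. **35** (1972), 165–170.

5. J. Cygan, *Subadditivity of homogeneous norms on certain nilpotent Lie groups*, Proc. Amer. Math. Soc. **83** (1981), 69–70.

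6. S. Eilenberg, *Ordered topological spaces*, Amer. J. Math. **63** (1941), 39–45.

7. M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp. **91** (2022), 2059–2094.

8. M. Feischl and D. Niederkofler, *Quasi-orthogonality is a geometric property*, arXiv:2611.25919.

9. T. Gantumur, *Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods*, arXiv:2609.16265.

10. R. C. James, *Super-reflexive spaces with bases*, Pacific J. Math. **41** (1972), 409–419.

11. J.-P. Kahane, *Hélices et quasi-hélices*, Mathematical Analysis and Applications, Part B, Academic Press, New York, 1981, pp. 417–433.

12. A. Kozhevnikov, *Propriétés métriques des ensembles de niveau des applications différentiables sur les groupes de Carnot*, thesis, Université Paris-Sud, 2015.
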